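# Compactness and averaging in the generalized proximity method: a converse and an exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guan's convergence theorem for variational inequalities in smooth and uniformly convex Banach spaces assumes that the domain is boundedly compact. We show that this assumption is necessary for every closed convex domain containing the origin, in every such space. Without it, there are a convex minimization problem and admissible relaxation parameters for which no subsequence converges in norm. The unrelaxed proximal point method fails as well. If the space is Hilbert, or if the domain is symmetric and the duality mapping is Hölder continuous on bounded sets, the parameters can be prescribed arbitrarily. In general they cannot. Every infinite-dimensional uniformly convex and uniformly smooth space contains a closed convex cone, not boundedly compact, with the following property. After an arbitrarily small change of norm, the relaxed proximal iteration with nonsummable parameters bounded away from 1 converges in norm for every lower semicontinuous convex function on the cone that is minimized at the origin.

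**MSC:** 47J20; 47J25; 46B03; 46B20; 90C25

**Keywords:** Banach space; proximity operator; bounded compactness; strong convergence; renorming

## 1 Introduction

Let $X$ be a smooth and uniformly convex real Banach space with duality mapping $J$, and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The generalized proximity operator of $f$ is
$$\pi_f=(J+\partial f)^{-1}:X^*\to X.$$
For the indicator function $I_K$ of a closed convex set $K$, it is Alber's generalized projection [1]. Li [2] and Wu and Huang [3] applied operators of this kind to variational inequalities.

In 2013, Guan [4] considered the problem of finding $\bar x\in\operatorname{dom}f$ with
$$\langle A\bar x,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\quad\forall y\in\operatorname{dom}f,\tag{1.1}$$
where $A:X\to X^*$ is norm-to-weak continuous. The proposed iteration is
$$y_n=\pi_f(Jx_n-Ax_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n,\qquad x_0\in\operatorname{dom}f.\tag{1.2}$$
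Suppose that
$$f\ge0=f(0),\qquad\|Jx-Ax\|\le\|x\|\ \text{ on }\operatorname{dom}f,\qquad\alpha_n\in[0,1],\qquad\sum\alpha_n(1-\alpha_n)=\infty.\tag{1.3}$$
By [4, Proposition 3.4], if $\operatorname{dom}f$ is boundedly compact, then a subsequence of $\{x_n\}$ converges in norm to a solution of (1.1). Since (1.3) already makes $0$ a solution, the substance of the theorem is the behavior of the iterates. We ask for which domains and spaces the compactness assumption can be removed.

It is known that it cannot simply be deleted. Genel and Lindenstrauss [5] found an averaged nonexpansive iteration that does not converge in norm. Güler [6], building on Baillon [7], did the same for the proximal point method. Hundal [8] gave an example for alternating projections, which was adapted to proximal mappings in [9]. Recently, Bauschke and Tung treated Cesàro means [10] and accelerated methods [11]. All these examples are in Hilbert space, on the whole space or on a set built for the purpose.

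In Proposition 3.1, both the space and the set are prescribed. Every closed convex $K\ni0$ that is not boundedly compact carries a counterexample with $A=0$, for $\alpha_n\equiv1$ and also for some parameters satisfying (1.3). This gives an exact converse to Guan's theorem for closed domains, in the spirit of the converses to Schauder's theorem by Klee [12] and by Lin and Sternfeld [13]. The parameters can also be prescribed if $X$ is Hilbert, or if $K$ is symmetric and $J$ is Hölder continuous on bounded sets. The idea of turning slowly from one coordinate direction to the next is Hundal's [8].

One might expect the parameters to be irrelevant in general. Proposition 3.2 shows that they are not. In any infinite-dimensional uniformly convex and uniformly smooth space we construct a nearby norm and a cone that is not boundedly compact. On this cone, (1.2) with $A=0$, $\sup\alpha_n<1$ and $\sum\alpha_n=\infty$ converges in norm for every $f\ge0=f(0)$. Hence $\alpha_n\equiv\frac12$ always gives norm convergence there, while $\alpha_n\equiv1$ does not. The effect occurs because (1.2) takes its proximal step in $X^*$ but averages in $X$. We know of no earlier example of it.

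## 2 Preliminaries

Throughout, $X$ is smooth and uniformly convex, so $J$ is norm-to-weak continuous. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. A function is *normalized* if it is nonnegative and vanishes at $0$. A set is *boundedly compact* if its intersections with closed balls are compact. Put
$$h(x)=\tfrac12\|x\|^2,\qquad D(p,x)=h(p)+h(x)-\langle Jx,p\rangle\ge0.$$
A *parameter sequence* is a sequence $\{\alpha_n\}\subset[0,1]$ with $\tau_n:=\sum_{k<n}\alpha_k\to\infty$. For the iteration (1.2) we write $u_n=Jx_n-Jy_n$.

We use the following known results.

1. On bounded sets, $D(p,x)\to0$ implies $\|p-x\|\to0$, uniformly [14].
2. For every finite-dimensional subspace $E$ and $\epsilon>0$, there is a closed subspace $Y$ of finite codimension with $\|x\|\le(1+\epsilon)\|x+y\|$ for all $x\in E$, $y\in Y$. A weakly null sequence bounded away from $0$ has a basic subsequence [15, Section 1.a].
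3. A basic sequence $\{e_i\}$ in a uniformly convex space, bounded and bounded away from $0$, satisfies $\|\sum a_ie_i\|\le C(\sum|a_i|^p)^{1/p}$ for some $p>1$ and $C$ [16].
4. In finite dimensions, a nonnegative polyhedral convex function $F$ with nonempty zero set $Z$ satisfies $F\ge\kappa\operatorname{dist}(\cdot,Z)$ for some $\kappa>0$ [17].

Inequality (2.1) below is the usual Bregman descent inequality; see [18].

**Lemma 2.1** *Let $f\in\Gamma_0(X)$, and let $g:X\to\mathbb R$ be convex and Gâteaux differentiable. Suppose that both are normalized and that $h-g$ is convex. Put $F=f+g$ and $A=\nabla g$. For any parameter sequence, (1.2) satisfies*
$$F(y_n)-F(p)\le D(p,x_n)-D(p,y_n)=h(x_n)-h(y_n)-\langle u_n,p\rangle,\quad\forall p\in\operatorname{dom}f.\tag{2.1}$$
*Moreover, $\|y_n\|\le\|x_n\|$ and $D(x_n,y_n)\le F(x_n)-F(y_n)$. The sequences $\|x_n\|$ and $F(x_n)$ are nonincreasing, and $\tau_nF(x_n)\to0$.*

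*Proof* Since $u_n-\nabla g(x_n)\in\partial f(y_n)$,
$$f(y_n)-f(p)\le\langle u_n-\nabla g(x_n),y_n-p\rangle.$$
Convexity of $g$ and of $h-g$ gives
$$g(y_n)-g(p)\le\langle\nabla g(x_n),y_n-p\rangle+D(y_n,x_n).$$
Adding these yields (2.1). The choices $p=0$ and $p=x_n$ give the next two inequalities. By convexity they also give
$$0\le\alpha_nF(y_n)\le h(x_n)-h(x_{n+1}),\qquad0\le\alpha_n\bigl(F(x_n)-F(y_n)\bigr)\le F(x_n)-F(x_{n+1}).\tag{2.2}$$
Thus $\sum\alpha_nF(x_n)<\infty$. The last assertion follows from $(\tau_n-\tau_m)F(x_n)\le\sum_{k\ge m}\alpha_kF(x_k)$ for $n\ge m$. □

Taking $f=0$ shows that every such $g$ satisfies $\|Jx-\nabla g(x)\|\le\|x\|$, as required in (1.3).

## 3 Main results

We first locate a point from which a noncompact set extends a fixed distance in many directions.

**Lemma 3.1** *Let $K$ be closed, convex and not boundedly compact. There are $z\in K$ and $r>0$ such that every closed subspace of finite codimension contains a vector $v$ with $\|v\|=r$ and $z+4v\in K$. If $K\cap(-K)$ is not boundedly compact, one can take $z=0$.*

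*Proof* By reflexivity there are $p\in K$ and $q_m\rightharpoonup0$ with $p+q_m\in K$ and $a:=\inf\|q_m\|>0$. Put $z=p+\sum_{m\ge1}2^{-m-1}q_m$. Then $z+\sum\lambda_mq_m\in K$ whenever $\lambda$ is finitely supported, $\lambda_m\ge-2^{-m-1}$ and $\sum\lambda_m\le\frac12$.

Let $\Phi:X\to\mathbb R^d$ be linear and continuous. Choose $m_0$ so that the span of $\Phi q_1,\dots,\Phi q_{m_0}$ contains every $\Phi q_m$. Since $\Phi q_m\to0$, there are combinations $q_m'$ of $q_1,\dots,q_{m_0}$, with coefficients tending to $0$, such that $\Phi q_m'=\Phi q_m$. For large $m$, the vector $q=(q_m-q_m')/3$ satisfies $\Phi q=0$, $z+q\in K$ and $\|q\|\ge a/4$. Scaling it down gives the assertion with $r=a/16$.

For the last statement, apply this to $K\cap(-K)$, average $z+4v$ with $-z$, and halve $r$. □

By a *gauge* we mean a function $F=I_Q+\sum\ell_i^+$, where $Q$ is a finitely generated convex cone, the sum is finite, and $\ell_i\in X^*$. Its *orbit* is the pair of sequences (1.2) with $f=F$ and $A=0$. Since $F$ is sublinear,
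$$u_n\le F\ \text{ on }X,\qquad\langle u_n,y_n\rangle=F(y_n).\tag{3.1}$$
Each term of the orbit of $F+\eta\ell^+$ depends continuously on $\eta\ge0$. Indeed, $y_n$ is the unique minimizer on the finite-dimensional cone $Q$ of the coercive function $F+\eta\ell^+ +D(\cdot,x_n)$, which is jointly continuous in its argument, $\eta$ and $x_n$.

**Lemma 3.2** *Let $F$ be a gauge with zero set $Z$.*

(i) *For $m\ge N$, its orbit satisfies*
$$h(x_N)-h(x_m)\le2F(x_N)+\sum_{N\le n<m}\alpha_nF(y_n).$$

(ii) *Suppose that $Jx_{n+1}=(1-\alpha_n)Jx_n+\alpha_nJy_n$ for $n\ge N$. Then $\sum_{n\ge N}\alpha_nF(y_n)\le D(p,x_N)$ for every $p\in Z$.*

(iii) *Suppose that $J$ is uniformly continuous on bounded sets, $F\ge\kappa\operatorname{dist}(\cdot,Z)$ with $\kappa>0$, and $0\le\eta\|\ell\|\le\kappa/2$. Consider the orbit of $F+\eta\ell^+$. If $(F+\eta\ell^+)(x_N)$ is below a positive threshold depending only on $X$, $\kappa$ and $\|x_0\|$, then $y_n\in Z$ for all $n\ge N$.*

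*Proof* (i) From $D(x_n,y_n)\ge0$ and (3.1),
$$h(x_n)-h(y_n)\le\langle u_n,x_n\rangle\le F(x_n).\tag{3.2}$$
Hence
$$\langle Jx_n,x_n-y_n\rangle\le\langle u_n,x_n-y_n\rangle+h(x_n)-h(y_n)\le2\bigl(F(x_n)-F(y_n)\bigr)+F(y_n).$$
Now sum $h(x_n)-h(x_{n+1})\le\alpha_n\langle Jx_n,x_n-y_n\rangle$ and use (2.2).

(ii) The hypothesis and convexity of $h$ give $D(p,x_{n+1})\le(1-\alpha_n)D(p,x_n)+\alpha_nD(p,y_n)$. By (2.1), $\alpha_nF(y_n)\le D(p,x_n)-D(p,x_{n+1})$.

(iii) For $n\ge N$ we have $D(x_n,y_n)\le(F+\eta\ell^+)(x_N)$, so a small threshold ensures $\|u_n\|<\kappa/2$. Testing the subgradient inequality at a point of $Z$ nearest to $y_n$ gives
$$\kappa\operatorname{dist}(y_n,Z)\le F(y_n)\le\bigl(\|u_n\|+\eta\|\ell\|\bigr)\operatorname{dist}(y_n,Z).$$
So the distance is zero. □

The hypothesis of (ii) holds in Hilbert spaces and for steps with $\alpha_n=1$. The next lemma replaces (ii) in the remaining case that we need.

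**Lemma 3.3** *Let $J$ be $\gamma$-Hölder on bounded sets, $0<\gamma\le1$. Let $v,d$ be linearly independent and let $R>0$. There are $C,\epsilon_0>0$, depending only on these data, with the following property.*

*Let $0\le a<b\le1$ with $\epsilon:=b-a\le\epsilon_0$, and let $\ell\in X^*$ satisfy $\ell(v+td)=b-t$. Let $F$ be a gauge with zero set*
$$Z=\{\lambda(v+td):\lambda\ge0,\ a\le t\le1\}$$
*whose orbit satisfies $R/\sqrt2<\|x_n\|\le R$ for all $n$. Then, for every sufficiently large $N$, there are arbitrarily small $\eta>0$ for which the orbit of $F_\eta=F+\eta\ell^+$, with the same starting point and parameters, satisfies*
$$\sum_{n\ge N}\alpha_nF_\eta(y_n)\le C\epsilon^{1+\gamma}.$$

*Proof* We take $N$ large and then $\eta$ small, and let $x_n,y_n$ denote the orbit of $F_\eta$. Then $F_\eta(x_N)$ is as small as we wish, and $h(x_N)>R^2/4$.

It suffices to bound the sum over those $n\ge N$ for which $\|x_n\|\ge R/2$. These indices form an initial segment, and once the bound is known for them, Lemma 3.2(i) shows that the segment never ends if $\epsilon_0$ is small. We consider only such indices. The constant $C$ may change from line to line.

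*Reduction to one variable.* By Lemma 3.2(iii), $y_n\in Z$, so $F_\eta(y_n)\le C\eta\epsilon$. Write
$$x_n=\lambda_nx_N+\hat x_n,\qquad\lambda_n=\prod_{N\le i<n}(1-\alpha_i).$$
Then $\hat x_n\in Z$ and $\hat x_{n+1}=(1-\alpha_n)\hat x_n+\alpha_ny_n$. Since $\lambda_n\le e^{-(\tau_n-\tau_N)}$, the indices with $\lambda_n>\eta^{2/\gamma}$ contribute $O(\eta\log(1/\eta))$ to the sum. We discard them.

For the remaining indices, sublinearity gives $F_\eta(x_n)\le C\eta\epsilon$. By (3.2) and Hölder continuity,
$$\bigl|\|\hat x_n\|-\|y_n\|\bigr|\le C\eta\epsilon,\qquad\|Jx_n-J\hat x_n\|\le C\eta^2.\tag{3.3}$$
The points $\hat x_n$ and $y_n$ are multiples of $v+t_nd$ and $v+t_n'd$, where $t_n,t_n'\in[a,1]$ and the factors lie in $[1/C,C]$. Therefore
$$t_{n+1}=t_n+\beta_n(t_n'-t_n),\qquad\alpha_n/C\le\beta_n\le1.$$

Let $\zeta(t)=\frac{d}{dt}\|v+td\|$. This function is bounded, strictly increasing and $\gamma$-Hölder, and $\langle Jy_n,d\rangle=\|y_n\|\zeta(t_n')$. Call $n$ *active* if $t_n'<b$. Only active indices contribute to the sum. At an active index, the derivative of $F_\eta$ at $y_n$ in the direction $d$ is $-\eta$, so $\langle u_n,d\rangle\le-\eta$. For small $\epsilon_0$ and $\eta$, (3.3) then gives
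$$\zeta(t_n')\ge\zeta(t_n)+2\theta,\qquad\theta:=\eta/(4R).\tag{3.4}$$
In particular, $\min\{t_n,b\}$ is nondecreasing along all the remaining indices, active or not.

*Choice of $\eta$.* Let $I=\zeta([a,b])$. Its length $\mu$ is at most $C\epsilon^\gamma$. Put $\xi=\zeta^{-1}$ and, for small $\theta$,
$$\Delta_\theta(s)=\xi(s)-\xi(s-\theta)\ge(\theta/C)^{1/\gamma},\qquad H(\theta)=-\int_I\log\Delta_\theta(s)\,ds.$$
Then $H(2^{-m})\le(\mu/\gamma)(m\log2+\log C)$. Since $\log2<1$, there are arbitrarily small $\theta$ with $H(\theta)-H(2\theta)\le\mu/\gamma$. Choose $\eta$ accordingly. By averaging over translations, some translate $\Gamma$ of $\theta\mathbb Z$ satisfies
$$\sum_{s\in\Gamma\cap I}\log\frac{\Delta_{2\theta}(s)}{\Delta_\theta(s)}\le\frac{\mu}{\gamma\theta}.\tag{3.5}$$

*Counting.* Assign to each active $n$ the point $s\in\Gamma$ with $s-2\theta<\zeta(t_n)\le s-\theta$. By (3.4), $s\in I$ and $t_n'>\xi(s)$. Hence
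$$\Delta_\theta(s)\le\xi(s)-t_n<\Delta_{2\theta}(s),\qquad\xi(s)-t_{n+1}\le(1-\beta_n)\bigl(\xi(s)-t_n\bigr).$$
Because $\min\{t_n,b\}$ is nondecreasing, the sum of the $\beta_n$ assigned to $s$ is at most $1+\log(\Delta_{2\theta}(s)/\Delta_\theta(s))$. By (3.5), the active $\alpha_n$ have sum at most $C(1+\mu/\theta)$. Multiplying by $C\eta\epsilon$ and taking $\eta$ small completes the proof. □

We say that a parameter sequence *fails on* $K$ if there are a continuous sublinear function $\varphi\ge0$ and a point $x_0\in K$ such that the sequence $\{x_n\}$ in (1.2), with $f=\varphi+I_K$ and $A=0$, has no norm convergent subsequence.

**Proposition 3.1** *Let $X$ be smooth and uniformly convex. Let $K\ni0$ be closed, convex and not boundedly compact. Then the following hold:*

(a) *the sequence $\alpha_n\equiv1$ fails on $K$;*

(b) *some sequence with values in $\{\frac12,1\}$ and $\sum\alpha_n(1-\alpha_n)=\infty$ fails on $K$;*

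(c) *if $X$ is a Hilbert space, every parameter sequence fails on $K$;*

(d) *if $J$ is Hölder continuous on bounded sets and $K\cap(-K)$ is not boundedly compact, every parameter sequence fails on $K$.*

*Proof* **Step 1: Setting.** Take $z,r$ from Lemma 3.1, with $z=0$ in case (d), and put $w=z/2$. We shall choose vectors $v_k$ successively, with $\|v_k\|=r$ and $z+4v_k\in K$. By result 2 of Section 2, we can arrange that $w,v_1,v_2,\dots$ is basic with constant at most $2$, and still impose finitely many further homogeneous linear conditions on each $v_k$.

Write points of the closed span as $sw+\sum c_iv_i$. If $w=0$, the vector $w$ and all conditions on $s$ are omitted. By convexity, a finite sum of this form belongs to $K$ if
$$|s-1|<\tfrac12,\qquad c_i\ge0,\qquad\sum c_i<1.\tag{3.6}$$
Choose $\rho>0$ so that $D(w,x)<\rho$ implies $|s-1|<\frac12$ and $|c_i|<\frac14$ for all $i$. The bound on the basis constant makes $\rho$ independent of the choice of the $v_k$.

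Choose $v_1$ and $x_0=w+\lambda v_1$, with $\lambda>0$ and $D(w,x_0)<\rho$. Then $x_0\in K$. Put
$$G(x)=\min_{s\in\mathbb R}D(sw,x)=h(x)-\frac{\langle Jx,w\rangle^2}{2\|w\|^2},$$
with $G=h$ if $w=0$. This function is continuous and vanishes exactly on $\mathbb Rw$.

We construct gauges vanishing on $\mathbb Rw$ whose orbits from $x_0$ satisfy
$$\sup_nD(w,x_n)<\rho,\qquad\inf_nG(x_n)>\tfrac12G(x_0),\qquad\sum_ic_i(y_n)<1\quad\forall n.\tag{3.7}$$
Their domains are the cones $Q_k=\mathbb Rw+\sum_{i\le k}\mathbb R_+v_i$. By (2.1), $D(w,y_n)\le D(w,x_n)$. Thus (3.6) and (3.7) imply $y_n\in K$.

Stage $k$ starts with a gauge $F$ whose domain is $Q_k$ and whose zero set is $\mathbb Rw+\mathbb R_+v_k$. Stage 1 starts with $I_{Q_1}$, whose orbit is constant. In case (b), we start with $\alpha_n\equiv1$ and change one parameter in each stage.

**Step 2: The effect of one modification.** Each stage consists of finitely many modifications. Each modification is made at a large time $N$, later than all earlier ones. As we verify in Step 3, it changes the terms with $n\le N$ arbitrarily little and leaves the new value $F(x_N)$ arbitrarily small. We call $\sum_{n\ge N}\alpha_nF(y_n)$, computed for the new data, its *cost*.

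For the new orbit, $\langle Jx_n,w\rangle$ is constant for $n\ge N$. In case (d) this is trivial. In the other cases, the hypothesis of Lemma 3.2(ii) holds, and $\langle u_n,w\rangle=0$ by (3.1). Consequently, $D(w,x_n)$ is nonincreasing for $n\ge N$, and
$$G(x_N)-G(x_n)=h(x_N)-h(x_n).$$
So the first condition in (3.7) is preserved. By Lemma 3.2(i), $\inf_nG(x_n)$ drops by at most the cost plus an arbitrarily small amount.

By result 4, the gauge at the start of stage $k$ dominates a positive multiple of $\sum_{i<k}c_i$. The same bound will hold throughout the stage. For $n\ge N$ we have $F(y_n)\le F(x_n)\le F(x_N)$, so this sum is uniformly small at $x_n$ and $y_n$. Since $c_k(y_n)+c_{k+1}(y_n)<\frac12$, the third condition in (3.7) is preserved too. It remains to keep the costs small.

**Step 3: Stage $k$.**

*Adding a direction.* Choose $N$ large, and then choose $v_{k+1}$ annihilated by $u_0,\dots,u_N$. Extend $F$ to $Q_{k+1}$ by
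$$F(x+tv_{k+1})=F(x),\qquad x\in Q_k,\ t\ge0.$$
By (3.1), the terms with $n\le N$ are unchanged.

The distance from $x_N$ to the old zero set tends to $0$ as $N\to\infty$. In cases (a)–(c), the cost is therefore arbitrarily small by Lemma 3.2(ii). In case (d), it is zero for large $N$ by Lemma 3.2(iii) with $\eta=0$. Here the old constant $\kappa$ remains valid for the extension, whichever $v_{k+1}$ is chosen.

*Turning.* For a large integer $M$ and $0\le j\le M$, put
$$\ell_j=\frac jM(c_k+c_{k+1})-c_{k+1},\qquad Z_j=\{x\in\mathbb Rw+\mathbb R_+v_k+\mathbb R_+v_{k+1}:\ell_j(x)\le0\},$$
and extend $\ell_j$ to an element of $X^*$. The current zero set is $Z_0$. For $j=1,\dots,M$ in turn, choose a large $N$, then a small $\eta>0$, and replace $F$ by $F+\eta\ell_j^+$. This changes the zero set from $Z_{j-1}$ to $Z_j$. The requirements of Step 2 follow from continuity in $\eta$.

In case (d), Lemma 3.3 with $v=v_k$, $d=v_{k+1}-v_k$ and $R=\|x_0\|$ allows us to keep each cost below $CM^{-1-\gamma}$.

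In cases (a)–(c), we can arrange that the new $x_N$ is within $r/M$ of some $q\in Z_{j-1}$ with $c_k(q)+c_{k+1}(q)\le1$. Then
$$p=q+\ell_j^+(q)(v_{k+1}-v_k)\in Z_j,\qquad\|p-x_N\|\le3r/M.$$
The cost is at most $D(p,x_N)$ by Lemma 3.2(ii). This is $o(1/M)$ uniformly in $j$, because $h$ is continuously differentiable on the finite-dimensional span of $Q_{k+1}$ and $\|x_N\|\le\|x_0\|$.

In all cases, the total cost of the $M$ modifications tends to $0$ as $M\to\infty$. Hence (3.7) can be preserved. The final zero set is $Z_M=\mathbb Rw+\mathbb R_+v_{k+1}$, as the next stage requires.

*Changing a parameter (case (b) only).* Choose $N$ large and replace $\alpha_{N-1}=1$ by $\frac12$. Terms with $n<N$ are unchanged. As $N\to\infty$, Lemma 2.1 shows that the changes in $x_N,y_N$ tend to $0$, and so does the new value $F(x_N)$. The cost tends to $0$ by Lemma 3.2(ii). Since $G$ and $D(w,\cdot)$ are uniformly continuous on bounded subsets of $Q_{k+1}$, Step 2 applies.

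**Step 4: The limit.** Number all modifications by $l=1,2,\dots$, with times $N_l$. We arrange that modification $l$ moves $x_n,y_n$ by at most $2^{-l}$ for $n\le N_l$. If it belongs to stage $k$, we also arrange that its orbit satisfies $\sum_{i<k}c_i(x_n)\le2^{-l}$ for $n\ge N_l$.

The orbits then converge termwise in norm. Denote the limits by $x_n,y_n$, and put $u_n=Jx_n-Jy_n$. We have $y_n\in K$, $x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n$ and $\|u_n\|\le2\|x_0\|$. By (3.1) and norm-to-weak continuity of $J$,
$$\max\{0,\langle u_n,y_m\rangle\}\le\langle u_m,y_m\rangle,\quad\forall m,n.$$
Define $\varphi(x)=\sup_n\max\{0,\langle u_n,x\rangle\}$. This function is continuous and sublinear, and $u_m\in\partial\varphi(y_m)$. Thus $y_m=\pi_{\varphi+I_K}(Jx_m)$ for every $m$.

For $N_l\le n\le N_{l+1}$, the point $x_n$ is within $2^{-l}$ of the corresponding term of the $l$th orbit. Hence $c_i(x_n)\to0$ for every $i$, and any norm cluster point lies in $\mathbb Rw$. But $G(x_n)\ge G(x_0)/2>0$, so there is no such cluster point. □

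We next show that the conclusion of (c) and (d) does not hold for all spaces and sets.

**Proposition 3.2** *Let $(X,|\cdot|)$ be infinite-dimensional, uniformly convex and uniformly smooth. There is a closed convex cone $K\subset X$, not boundedly compact, with the following property. For every $\epsilon>0$ there is a uniformly convex and uniformly smooth norm $\|\cdot\|$, with $|x|\le\|x\|\le(1+\epsilon)|x|$, for which the assertion below holds.*

*Suppose that*

(i) *$f\in\Gamma_0(X)$ is normalized and $\operatorname{dom}f\subset K$;*

(ii) *$g:X\to\mathbb R$ is normalized, convex and Gâteaux differentiable, and $\frac12\|\cdot\|^2-g$ is convex (for instance, $g=0$);*

(iii) *$\{\alpha_n\}$ is a parameter sequence with $\sup\alpha_n<1$.*

*Then, for every $x_0\in\operatorname{dom}f$, the sequence (1.2) with $A=\nabla g$, formed with the duality mapping of $\|\cdot\|$, converges in norm to a minimizer of $f+g$.*

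The new duality mapping will change sharply across very thin layers, which we call walls. An averaged step covers only a fraction of the distance to a wall, so it takes many steps to enter one. Convexity of $f+g$ limits how often the proximal step can jump over one.

*Proof* **Step 1: The cone.** Take a basic sequence $\{e_i^*\}$ of unit vectors in $X^*$. By the Hahn–Banach theorem and reflexivity, it has a bounded biorthogonal sequence $\{e_i\}$ in $X$. Pass to a subsequence along which $e_i$ converges weakly. The limit is annihilated by every $e_i^*$, so we may subtract it from each $e_i$. After passing to a further subsequence, $\{e_i\}_{i\ge0}$ is basic too. Result 3 applies to both sequences, with a common $p>1$.

Put
$$K=\Bigl\{s\Bigl(e_0+\sum_{i\ge1}t_ie_i\Bigr):s\ge0,\ t_i\ge0,\ \sum t_i\le1\Bigr\}.$$
This is a closed convex cone. It contains all the points $e_0+e_i$, $i\ge1$, so it is not boundedly compact. For some $B\ge1$, we have $e_0^*(x)\le|x|\le Be_0^*(x)$ on $K$. For $x\in K\setminus\{0\}$, write $\bar x=x/e_0^*(x)$.

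**Step 2: A family of norms.** Round the corners of the unit square symmetrically to obtain a smooth norm $\mathfrak m$ on $\mathbb R^2$ that equals $\max\{|a|,|b|\}$ whenever one of $|a|,|b|$ is at most half the other. Put
$$\sigma(x)=\mathfrak m\bigl(e_0^*(x),|x|/(4B)\bigr).$$
This is an equivalent uniformly smooth norm, $|x|\le4B\sigma(x)$, and $\sigma=e_0^*$ on a neighborhood of $K\setminus\{0\}$.

A *wall* $\omega$ has a position $c_\omega\in(0,1)$, a strength $\theta_\omega>0$ and a half-width $0<\rho_\omega<c_\omega/2$. Let $\chi_\omega$ be the odd continuous function that is $0$ on $[0,c_\omega-\rho_\omega]$, is $1$ on $[c_\omega+\rho_\omega,\infty)$, and is affine in between. Define
$$\Psi_\omega(x)=\sum_{i\ge1}\int_0^{e_i^*(x)}\chi_\omega(t)\,dt.$$

If $|x|\le8B$ and $|e_i^*(x)|\ge c/2$ for $k$ indices $i$, then $kc/2\le8BCk^{1/p}$. Thus $k$ is bounded by a number $\Lambda(c)\ge1$. On this ball, $\Psi_\omega$ is therefore even and convex, and its derivative is Lipschitz and bounded by $\Lambda(c_\omega)$. This last bound does not depend on $\rho_\omega$.

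For any countable family of walls with
$$\sum_\omega\theta_\omega\Lambda(c_\omega)\le\frac1{4B},\tag{3.8}$$
put
$$\Psi=\sum_\omega\theta_\omega\Psi_\omega,\qquad P(x)=\sigma(x)\bigl(1+\Psi(x/\sigma(x))\bigr),\qquad P(0)=0.$$
For $|t|\le4B$ we have $0\le\Psi(t)\le\langle\nabla\Psi(t),t\rangle\le1$. So the convex function $(a,x)\mapsto a(1+\Psi(x/a))$ is nondecreasing in $a$ on the cone $|x|\le4Ba$. It follows that $P$ is a norm with $\sigma\le P\le2\sigma$. It is uniformly smooth, since $\nabla\Psi$ is a uniform limit of Lipschitz maps on the ball of radius $8B$.

Fix $\lambda>0$ so small, independently of the walls, that
$$\|x\|^2=|x|^2+\lambda P(x)^2$$
satisfies $\|x\|\le(1+\epsilon)|x|$. This norm is uniformly convex and uniformly smooth. Its duality mapping is $J=J_0+\lambda P\nabla P$, where $J_0$ belongs to $|\cdot|$. For $x,q\in K\setminus\{0\}$,
$$\langle\nabla P(x),q\rangle=e_0^*(q)\bigl(1+\Psi(\bar x)+\langle\nabla\Psi(\bar x),\bar q-\bar x\rangle\bigr).\tag{3.9}$$

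**Step 3: An estimate independent of the walls.** Consider a sequence as in the statement, and put $F=f+g$. If $\|x_n\|\to0$, there is nothing to prove. Otherwise we may assume that $\|x_n\|\to1$. Indeed, replacing $x_n,f,g$ by $ax_n$, $a^2f(\cdot/a)$, $a^2g(\cdot/a)$, with $a>0$, preserves both the hypotheses and the iteration.

For large $n$ and $i\ge1$, put $t_n(i)=e_i^*(\bar x_n)$ and $t_n'(i)=e_i^*(\bar y_n)$. We claim that there is a nonincreasing function $\delta$, with $\delta(\tau)\to0$ as $\tau\to\infty$, such that for all large $m$ and all $n\ge m$,
$$\sup_i|t_n(i)-t_n'(i)|\le\delta(\tau_m),\tag{3.10}$$
$$\sum_\omega\theta_\omega\sum_i\bigl[\chi_\omega(t_n(i))-\chi_\omega(t_n'(i))\bigr]\bigl[t_m(i)-t_n'(i)\bigr]\le\delta(\tau_m).\tag{3.11}$$
The function $\delta$ depends neither on the walls nor on $f,g,x_0,\{\alpha_n\}$, although the threshold for $m$ may.

To prove this, write $o(1)$ for quantities bounded in absolute value by such a function of $\tau_m$. By Lemma 2.1, for large $m$,
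$$1\le\|x_n\|\le2,\qquad D(x_n,y_n)\le F(x_m)\le1/\tau_m.$$
The function $D$ dominates the corresponding function for $|\cdot|$. Hence $|x_n-y_n|$, $|\bar x_n-\bar y_n|$ and $|J_0x_n-J_0y_n|$ are $o(1)$. This gives (3.10).

By (2.1),
$$\langle u_n,x_m\rangle\le F(x_m)+h(x_n)-h(y_n)=o(1).$$
The Lipschitz constants of $P$ and $\Psi$ are bounded independently of the walls. So (3.9) gives
$$\langle u_n,x_m\rangle=\lambda P(y_n)e_0^*(x_m)\bigl\langle\nabla\Psi(\bar x_n)-\nabla\Psi(\bar y_n),\bar x_m-\bar y_n\bigr\rangle+o(1).$$
The factor in front is bounded below by a positive constant, and the pairing is the left side of (3.11). This proves the claim.

**Step 4: Choice of the walls.** Let $L_1=3$ and $L_{j+1}=3L_j^2$. The *zones of level $j$* are the open intervals
$$\bigl(k/L_j^2,(k+1)/L_j^2\bigr),\qquad1\le k<L_j^2.$$
Order all zones by increasing level and, within a level, from top to bottom.

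*Positions.* Let $Z$ be a zone of level $j$ with midpoint $a$. Suppose that the preceding zones have received $W$ walls in total. Put
$$M=2^{WL_j^2}+1,\qquad d_Z=\frac{1}{(2M+2)L_j^2}.$$
Give $Z$ the $M$ pairs of walls at $a\pm\nu d_Z$, $1\le\nu\le M$. Order all pairs by zone and then by increasing $\nu$.

*Strengths.* Both walls of a pair have the same strength $\theta_{Z,\nu}$. Let the strengths decrease so rapidly that (3.8) holds and, for every pair,
$$\text{the total strength of all later walls is at most }\theta_{Z,\nu}d_Z/4.\tag{3.12}$$

*Times.* Choose $1\le T_1<T_2<\cdots$, tending to infinity, so that $\delta_j:=\delta(T_j)$ satisfies
$$(4L_j^2+1)\delta_j<\theta_{Z,\nu}d_Z/2\tag{3.13}$$
for each of the finitely many pairs of level $j$. In particular, $\delta_j<d_Z$.

*Widths.* Give every wall of a zone $Z$ of level $j$ the half-width
$$\rho_Z=\tfrac14d_Ze^{-jT_{j+1}}.$$
These choices are not circular, because $\delta$ and (3.8) do not involve the widths.

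**Step 5: Empty zones cannot be crossed.** Let $n_j$ be the first index with $\tau_n\ge T_j$. With $s_n=e_0^*(x_n)$,
$$t_{n+1}=(1-\beta_n)t_n+\beta_nt_n',\qquad1-\beta_n=(1-\alpha_n)s_n/s_{n+1}\in(0,1].$$
The $s_n$ are bounded above and away from $0$, and $\sup\alpha_n<1$. Hence there is a constant $C$ such that, for large $j$ and $n_j\le n\le n_{j+1}$,
$$\prod_{n_j\le k<n}(1-\beta_k)\ge C^{-1}e^{-C(T_{j+1}+1)}\ge e^{-jT_{j+1}}.\tag{3.14}$$

Fix a large $j$. Call a zone of level $j$ *empty* if it contains none of the numbers $t_{n_j}(i)$. These numbers have sum at most $1$, so among any $2L_j$ consecutive zones one is empty. The lowest empty zone $Z_0$ therefore lies below $3/L_j=1/L_{j-1}^2$, and hence below all zones of earlier levels. Let $S$ be the set of $i$ for which $t_{n_j}(i)$ lies above $Z_0$. Then $\#S\le L_j^2$.

*Claim.* For $n_j\le n\le n_{j+1}$, each $t_n(i)$ stays strictly on its initial side of the midpoint of every empty zone $Z$.

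We prove this first for $Z=Z_0$ and then, by the same argument, for the other empty zones. Write $a,M,d,\rho$ for the data of $Z$. Put
$$b_n(i)=\pm(t_n(i)-a),\qquad b_n'(i)=\pm(t_n'(i)-a),$$
where the sign depends only on $i$ and is chosen so that $b_{n_j}(i)\ge(M+1)d$.

Suppose that the claim fails for $Z$. Then, for each $1\le\nu\le M$, there is a first index $m_\nu\in[n_j,n_{j+1})$ at which $b'_{m_\nu}(i)<\nu d-\rho$ for some $i$. Clearly $m_M\le\dots\le m_1$. Before $m_\nu$, all $b_n'(i)$ are at least $\nu d-\rho$. By (3.14),
$$b_n(i)-(\nu d-\rho)\ge e^{-jT_{j+1}}d=4\rho\qquad(n_j\le n\le m_\nu).$$
In particular,
$$b_n(i)>\nu d+\rho\qquad\text{for all }i\text{ and }n_j\le n\le m_\nu.\tag{3.15}$$

The *pattern* at time $n$ is the set of pairs $(i,\omega)$ such that $\omega$ is a wall of a zone preceding $Z$ and
$$|t_n(i)-c_\omega|\le\rho_\omega+\delta_j.$$
All zones preceding $Z$ lie above $Z_0$. At the times $m_\nu$, every coordinate with $i\notin S$ lies below the midpoint of $Z_0$. This follows from (3.15) if $Z=Z_0$, and otherwise from the claim for $Z_0$. Since $\delta_j$ is less than half the length of $Z_0$, the patterns at these times involve only indices in $S$.

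There are at most $2^{WL_j^2}=M-1$ such patterns. So there are $\nu<\nu'$ for which the times $n=m_\nu$ and $m=m_{\nu'}\le n$ have the same pattern. We apply (3.11) to these times and divide its terms into four groups.

*Walls of preceding zones.* By (3.10), a term vanishes unless $(i,\omega)$ belongs to the common pattern. In that case, its two brackets have absolute values at most $\min\{1,\delta_j/(2\rho_\omega)\}$ and $2\rho_\omega+3\delta_j$. Their product is at most $4\delta_j$. Since $\sum\theta_\omega\le1$, this group contributes at least $-4L_j^2\delta_j$.

*Pairs of $Z$ with index less than $\nu$.* By (3.15) and (3.10), both $b_n(i)$ and $b_n'(i)$ exceed $(\nu-1)d+\rho$. These terms vanish.

*The pair $\nu$.* A nonzero term requires $b_n'(i)<\nu d+\rho$. Both $b_n(i)$ and $b_m(i)$ exceed $\nu d+\rho$, so the two brackets have the same sign. For at least one $i$ we have $b_n'(i)<\nu d-\rho$. For this $i$ and the wall on its side, the first bracket has absolute value $1$. The second has absolute value at least $d$, by (3.15) for $\nu'$. This group contributes at least $\theta_{Z,\nu}d$.

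*Later walls.* We have $\sum_i|t_m(i)-t_n'(i)|\le2$. By (3.12), this group contributes at least $-\theta_{Z,\nu}d/2$.

Thus (3.11) gives $\theta_{Z,\nu}d/2-4L_j^2\delta_j\le\delta_j$, contrary to (3.13). The claim is proved.

**Step 6: Convergence.** Every subinterval of $[0,1]$ of length $3/L_j$ contains $2L_j$ consecutive zones of level $j$, and hence an empty one. By the claim,
$$\sup_i|t_n(i)-t_{n_j}(i)|\le3/L_j,\qquad n_j\le n\le n_{j+1}.$$
Since $\sum1/L_j<\infty$, the sequence $\{t_n\}$ is Cauchy in $\ell_\infty$. It is bounded in $\ell_1$, so it is Cauchy in $\ell_p$. By result 3, $\{\bar x_n\}$ converges in norm. Hence so does $x_n=\|x_n\|\bar x_n/\|\bar x_n\|$. The limit minimizes $F$, because $F$ is lower semicontinuous and $F(x_n)\to0$. □

## 4 Application

Let $f\in\Gamma_0(X)$, and let $g:X\to\mathbb R$ be convex and Gâteaux differentiable. With $A=\nabla g$, inequality (1.1) is the optimality condition for
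$$\min_{x\in X}f(x)+g(x).\tag{P}$$
Proposition 3.1 identifies the closed domains on which the conclusions of [4] hold.

**Proposition 4.1** *Let $X$ be smooth and uniformly convex, and let $K\ni0$ be closed and convex. The following are equivalent:*

(i) *$K$ is boundedly compact;*

(ii) *whenever $f\in\Gamma_0(X)$ has domain $K$, $A$ is norm-to-weak continuous and (1.3) holds, every sequence (1.2) has a subsequence converging in norm to a solution of (1.1);*

(iii) *the same holds for the problems (P), with $A=\nabla g$;*

(iv) *for every normalized $f\in\Gamma_0(X)$ with domain $K$ and every $x_0\in K$, the sequence $x_{n+1}=\pi_f(Jx_n)$ converges in norm.*

*Proof* The implications (i)⇒(ii) and (i)⇒(iii) are Propositions 3.4 and 4.1 of [4]. Under (i), Lemma 2.1 shows that the sequence in (iv) has a norm cluster point $p$ with $f(p)=0$. By (2.1), $D(p,x_n)$ is nonincreasing, so it tends to $0$. This gives (iv).

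If (i) fails, Proposition 3.1(b) refutes (ii) and (iii), and Proposition 3.1(a) refutes (iv). □

In Hilbert space, the two main results can be compared on one fixed class of problems.

**Proposition 4.2** *Let $(H,|\cdot|)$ be an infinite-dimensional Hilbert space, let $K$ be the cone of Proposition 3.2, and let $\alpha_n\equiv\alpha\in(0,1)$. Consider all problems (P) in which $f$ and $g$ are normalized, $\operatorname{dom}f=K$, and $\nabla g$ is $1$-Lipschitz for $|\cdot|$.*

(i) *With the Hilbert norm, (1.2) has no norm convergent subsequence for some such problem and some $x_0\in K$.*

(ii) *There are uniformly convex and uniformly smooth norms arbitrarily close to $|\cdot|$ with which (1.2) converges in norm to a solution for every such problem and every $x_0\in K$.*

*Proof* Part (i) is Proposition 3.1(c), with $g=0$. For (ii), use the norms constructed in Proposition 3.2. The function
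$$\tfrac12\|\cdot\|^2-g=\bigl(\tfrac12|\cdot|^2-g\bigr)+\tfrac\lambda2P^2$$
is convex, so that proposition applies. □

## 5 Concluding remark

For closed domains and the full range of parameters in (1.3), bounded compactness cannot be weakened in any smooth and uniformly convex space. Restricting the parameters does not help in Hilbert spaces. Nor does it help for symmetric domains in $L^p$, $1<p<\infty$, where $J$ is Hölder continuous on bounded sets. It does help for the cones, norms and problems of Proposition 3.2, and Proposition 3.1(b) shows that the condition $\sup\alpha_n<1$ there cannot be replaced by $\sum\alpha_n(1-\alpha_n)=\infty$.

It follows that the two additional assumptions in Proposition 3.1(d) cannot both be removed. We do not know whether either can be removed alone.
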